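\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{claimA}{Claim A}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Binom}}

\title{Segmented Aggregation in the Multi-message Shuffle Model:\\
A Corrected Privacy Guarantee with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-message shuffle model of differential privacy (DP), users with different privacy requirements can share one pool of blanket messages. Wang et al.\ (arXiv:2407.19639) designed such a protocol for set-valued data. Their main theorem derives its privacy from a divergence bound on two counts, through the variation-ratio reduction. We show that this theorem is false as stated, already for two users. We then give an elementary one-page proof of a corrected theorem with the same hypothesis. The correction enlarges $\epsilon$ by a factor $1/(1-\eta)$, for any chosen $\eta\in[0,1)$, and adds a term that decays exponentially in the expected number of unsent blanket messages. The original statement is recovered when the sampling rate is $1$ or the domain has two items, and we prove that it fails for every other positive rate and domain size. Alternatively, putting a third count in the hypothesis restores the original conclusion for all parameters, and is exact for one item per user.
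\end{abstract}

\section{Introduction}

A shuffler hides which user sent which message. If users also send random \emph{blanket} messages, a true report can be hidden among them without being perturbed \cite{blanket,luo}.

Wang et al.\ \cite{seg} use this idea to offer several privacy levels at once. A user reports each of her $s$ items with a probability $\lambda$ set by her level, and sends $m$ blanket messages on average. The main theorem \cite[Theorem 3]{seg}, restated below as Claim A, says that if a certain pair of two-dimensional counts is $(\epsilon',\delta')$-indistinguishable, then the user has $(s\epsilon',se^{s\epsilon'}\delta')$-DP. Its derivation uses the variation-ratio reduction \cite{vr}, two extensions obtained by revisiting the proof of that reduction, a simplification lemma, and group composition.

A direct proof has to deal with two issues.
\begin{itemize}
\item \emph{The server sees how many messages arrive.} This number carries information on whether an item was sampled, and the two counts do not capture all of it.
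\item \emph{The reduction has a known gap.} It relies on a lemma of Feldman, McMillan and Talwar whose proof was later found to be erroneous \cite{stronger,su}.
\end{itemize}
The first issue makes Claim A false. \textbf{We therefore do not prove the theorem as printed.} We disprove it, prove it in the cases where it holds identically, and prove two corrected versions for all parameters. The proofs are self-contained apart from the Chernoff bound.

Our contributions are the following.
\begin{itemize}
\item We give a short proof of a guarantee under the \emph{original hypothesis} (Theorem \ref{thm:main}). The idea is that the two counts describe a slightly different protocol, in which an unsampled item is replaced by one blanket draw. It then remains to remove that draw.
\item We obtain the \emph{original conclusion} from a three-count hypothesis, which is exact for $s=1$ (Theorem \ref{thm:three}).
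\item We refute Claim A for every $0<\lambda<1$, every $m>0$, every domain size $d\ge3$ and every $s<d$ (Proposition \ref{pro:lower}). We also give an instance where the parameter choice of \cite{seg} misses its privacy target.
\end{itemize}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:pre} fixes notation. Section \ref{sec:simple} reduces the problem to one item. Section \ref{sec:main} proves the upper and lower bounds, Section \ref{sec:num} gives numerical examples, and Section \ref{sec:con} concludes.

\section{Related Works}\label{sec:related}

\subsection{Shuffle Model of Differential Privacy}
Amplification by shuffling is commonly analyzed through the privacy blanket \cite{blanket} or through clones \cite{clones,stronger}. The erratum in \cite{stronger} reports an error that arises when the victim's leftover mixture component is merged with those of the other users. It repairs the reduction by counting that component separately. Su, Cheng and Wang \cite{su} observe that the variation-ratio reduction \cite{vr} inherits the error, and they describe the valid decompositions in general. These are the closest works to ours. The discovery of the gap is theirs, and our Theorem \ref{thm:three} is a direct version of their repair for this protocol. We are not aware of an earlier counterexample to Claim A, or of an earlier valid guarantee under its hypothesis.

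\subsection{Sampling and Segmented Privacy Preservation}
Luo, Wang and Yi \cite{luo} analyze uniform blanket messages without sampling. The protocol of \cite{seg} adds level-dependent sampling. Murakami, Sei and Eriguchi \cite{murakami} combine sampling with independent dummy counts for each item, and \cite{dummies} studies amplification by sampling with dummies and observable counts.

Our individual steps use familiar ideas. Lemma \ref{lem:item} discards the other users, as in \cite{luo,seg}, and runs the usual group privacy argument. Lemma \ref{lem:slot} is a binomial-noise estimate in the style of \cite{odo}. The handling of mixtures in Theorem \ref{thm:main} resembles amplification by subsampling \cite{bbg}, and identity \eqref{eq:lr} is an instance of the likelihood-ratio formula of \cite{blanket}.

\section{Preliminaries}\label{sec:pre}
Table \ref{tab:not} collects the notation.

\begin{table}[h]
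\centering
\caption{Notation.}\label{tab:not}
\begin{tabular}{c|l}
\hline
$n,\ d,\ s$ & number of users, domain size, items per user ($1\le s<d$)\\
$\lambda\in(0,1]$ & sampling rate of the victim\\
$m>0$ & expected number of blanket messages per user\\
$N=n\lceil m\rceil$ & total number of blanket slots\\
$\gamma=m/\lceil m\rceil$ & probability that a slot sends a message\\
$r=\gamma/d$ & probability that a slot sends a given item\\
$\one_a$ & histogram of the single message $a$\\
\hline
\end{tabular}
\end{table}

\subsection{Differential Privacy}
\begin{definition}[Hockey-stick divergence]
For discrete random variables $P,Q$ and $t\ge1$,
\[
D_t(P\|Q)=\sum_y\big(P(y)-tQ(y)\big)_+=\max_S\big(\Pr[P\in S]-t\Pr[Q\in S]\big).
\]
\end{definition}
Applying the same randomized map to $P$ and $Q$ cannot increase $D_t$, since $\sum_y\phi(y)(P(y)-tQ(y))\le D_t(P\|Q)$ whenever $0\le\phi\le1$. We call this \emph{data processing}. Throughout, $X$ and $X'$ are datasets that differ only in the set held by one user, the \emph{victim}.

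We use the Chernoff bound \cite{mu} in the form
\begin{equation}\label{eq:chernoff}
\Pr[\Bin(k,\theta)<(1-\eta)k\theta]\le e^{-\eta^2k\theta/2}\qquad(0\le\eta<1).
\end{equation}

\subsection{The Protocol for Set-valued Data}
In \cite[Algorithm 2]{seg}, each user holds $s$ distinct items from a domain of size $d$. A first round fixes $m$ and a sampling rate for each privacy level. This round depends only on the levels, which are the same for $X$ and $X'$, so we condition on its outcome.

In the second round, each user sends each of her items with probability equal to her rate. She also runs $\lceil m\rceil$ \emph{slots}. A slot sends a uniformly random item with probability $\gamma$ and is empty otherwise. All these choices are independent. The output $G(X)$ is a fixed invertible affine function of the histogram of all messages, and we identify it with that histogram. The shuffled messages are a uniformly random ordering of the histogram, so our guarantees cover them as well.

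\subsection{The Claimed Privacy Amplification}
Fix distinct items $a,b$. Let $B$ be the histogram of $N-1$ slots, and let $U,V$ be its counts of $a,b$. With an independent $\Delta\sim\mathrm{Bernoulli}(\lambda)$, put
\[
P=(U+\Delta,\,V),\qquad Q=(U,\,V+\Delta).
\]
These laws do not depend on $a,b$. Since $U+V\sim\Bin(N-1,2r)$ and, given this sum, $U\sim\Bin(U+V,1/2)$, they are the variables $P^{q/\gamma,N}_{p,\beta}$ and $Q^{q/\gamma,N}_{p,\beta}$ of \cite{seg} with $p=+\infty$, $\beta=\lambda$ and $q=d\lambda$.

\begin{claimA}[Theorem 3 of \cite{seg}]
Let $\epsilon'\ge0$. If $D_{e^{\epsilon'}}(P\|Q)\le\delta'$, then $D_{e^{\epsilon}}(G(X)\|G(X'))\le se^{\epsilon}\delta'$ for $\epsilon=s\epsilon'$.
\end{claimA}

\section{Simplification to a Single Item}\label{sec:simple}
It is enough to hide one sampled item among blanket messages.

\begin{lemma}[From one item to one user]\label{lem:item}
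Let $A$ be the histogram of a fixed number $\ell\le N$ of slots, independent of $\Delta$, and let $\tau\ge1$. If $D_\tau(A+\Delta\one_a\|A+\Delta\one_b)\le\delta_0$ for all $a\ne b$, then
\[
D_{\tau^s}(G(X)\|G(X'))\le s\tau^{s-1}\delta_0 .
\]
\end{lemma}
\begin{proof}
Suppose first that the victim only exchanges $a$ for $b$. The two histograms are distributed as $A+\Delta\one_a+R$ and $A+\Delta\one_b+R$, where $R$ collects all other messages and is independent of $(A,\Delta)$. By data processing, $\Pr[G(X)\in S]\le\tau\Pr[G(X')\in S]+\delta_0$ for every $S$. Any two $s$-sets are joined by at most $s$ exchanges. Chaining the inequality gives a factor of at most $\tau^s$ and an additive term of at most $(1+\tau+\dots+\tau^{s-1})\delta_0$.
\end{proof}

\section{Privacy Guarantees for Set-valued Data}\label{sec:main}

\subsection{Removing One Blanket Slot}
Let $Y$ be the histogram of one more slot, conditioned on sending neither $a$ nor $b$, and independent of $(B,\Delta)$. When $d=2$ we set $Y=0$. The next lemma says that $Y$ is hard to detect when many slots are empty.

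\begin{lemma}[One extra slot]\label{lem:slot}
For every set $S$ of histograms and every $\eta\in[0,1)$,
\[
\Pr[B+Y\in S]\le\frac{\Pr[B\in S]}{1-\eta}+e^{-\eta^2N(1-\gamma)/3}.
\]
\end{lemma}
\begin{proof}
The bound is trivial for $\gamma=1$, so let $\gamma<1$ and put $\theta=\Pr[Y=0]=\frac{1-\gamma}{1-2r}$. Condition on $(U,V)$. Apart from its counts of $a$ and $b$, the histogram $B+Y$ is a sum of $J=N-U-V$ independent copies of $Y$, the last being $Y$ itself. The number $Z\sim\Bin(J,\theta)$ of empty copies is a function $Z(h)$ of the histogram $h=B+Y$, namely $N$ minus its number of messages. By symmetry, given $h$, the last copy is empty with probability $Z(h)/J$. Hence, still conditionally on $(U,V)$,
\[
\theta\Pr[B=h]=\Pr[B+Y=h,\ Y=0]=\frac{Z(h)}{J}\Pr[B+Y=h].
\]
So $\Pr[B+Y=h]\le\Pr[B=h]/(1-\eta)$ unless $Z(h)<(1-\eta)J\theta$. By \eqref{eq:chernoff}, this exception has probability at most $e^{-cJ}$, where $c=\eta^2\theta/2\le1/2$.

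Now average over $(U,V)$. The variable $J\sim1+\Bin(N-1,1-2r)$ stochastically dominates $\Bin(N,1-2r)$, and $1-e^{-c}\ge2c/3$. Therefore
\[
\E e^{-cJ}\le\big(1-(1-2r)(1-e^{-c})\big)^N\le e^{-2cN(1-2r)/3}=e^{-\eta^2N(1-\gamma)/3}.\qedhere
\]
\end{proof}

\subsection{Privacy Guarantees}
The expected number of empty slots is $N(1-\gamma)=n(\lceil m\rceil-m)$. This is the quantity missing from Claim A.

\begin{theorem}[Guarantee under the original hypothesis]\label{thm:main}
Let $\epsilon'\ge0$ and $\eta\in[0,1)$. Put $\kappa=(1-\lambda)e^{-\eta^2N(1-\gamma)/3}$ if $d\ge3$, and $\kappa=0$ if $d=2$. If $D_{e^{\epsilon'}}(P\|Q)\le\delta'$, then
\[
D_{e^\epsilon}(G(X)\|G(X'))\le se^{\epsilon}\max\{\delta',\kappa\}\qquad\text{for }\ \epsilon=\frac{s\epsilon'}{1-\eta}.
\]
In particular, taking $\eta=0$, Claim A holds when $\lambda=1$ or $d=2$.
\end{theorem}
\begin{proof}
Let $t=e^{\epsilon'}$ and $\tau=t^{1/(1-\eta)}$. Then $t\le\tau$, and $\frac{t-1}{1-\eta}\le\tau-1$ by Bernoulli's inequality. Consider
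\[
B+\Delta\one_a+(1-\Delta)Y\qquad\text{and}\qquad B+\Delta\one_b+(1-\Delta)Y .
\]
Their counts of $(a,b)$ are $P$ and $Q$. Each is a sum of $N$ independent contributions, one from the victim and one from each slot of $B$. Given which contributions are $a$ and which are $b$, the others are independent copies of $Y$. So the two histograms arise from $P$ and $Q$ by the same randomized map: send $(u,v)$ to $u\one_a+v\one_b$ plus $N-u-v$ independent copies of $Y$.

Fix a set $S$, and let $p_a,p_b,p_Y,p_0$ be the probabilities that $B+\one_a$, $B+\one_b$, $B+Y$, $B$ lie in $S$. Data processing gives
\[
\lambda p_a+(1-\lambda)p_Y\le t\big(\lambda p_b+(1-\lambda)p_Y\big)+\delta'.
\]
We also have $(1-\lambda)p_Y\le\frac{1-\lambda}{1-\eta}p_0+\kappa$, by Lemma \ref{lem:slot} if $d\ge3$ and because $Y=0$ if $d=2$. Thus
\begin{align*}
\lambda p_a&\le t\lambda p_b+(t-1)(1-\lambda)p_Y+\delta'\\
&\le\tau\lambda p_b+(\tau-1)(1-\lambda)p_0+(t-1)\kappa+\delta'.
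\end{align*}
Adding $(1-\lambda)p_0$ to both sides yields
\[
\Pr[B+\Delta\one_a\in S]\le\tau\Pr[B+\Delta\one_b\in S]+\tau\max\{\delta',\kappa\}.
\]
Lemma \ref{lem:item} with $A=B$ finishes the proof, since $\tau^s=e^\epsilon$.
\end{proof}

One can instead keep the conclusion of Claim A and change its hypothesis. Let $\tilde U,\tilde V,\tilde W$ count the messages equal to $a$, equal to $b$, and equal to any other item, among all $N$ slots. Put
\[
\tilde P=(\tilde U+\Delta,\tilde V,\tilde W),\qquad\tilde Q=(\tilde U,\tilde V+\Delta,\tilde W).
\]

\begin{theorem}[Guarantee with the original conclusion]\label{thm:three}
Let $\epsilon'\ge0$. If $D_{e^{\epsilon'}}(\tilde P\|\tilde Q)\le\delta'$, then
\[
D_{e^{s\epsilon'}}(G(X)\|G(X'))\le se^{(s-1)\epsilon'}\delta'\le se^{s\epsilon'}\delta'.
\]
If $s=1$, $X\ne X'$ and the other users have rate $1$, then $D_t(G(X)\|G(X'))=D_t(\tilde P\|\tilde Q)$ for all $t\ge1$.
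\end{theorem}
\begin{proof}
Let $A$ be the histogram of all $N$ slots. Giving the $\tilde W$ messages independent uniform values outside $\{a,b\}$ turns $\tilde P$ into $A+\Delta\one_a$ and $\tilde Q$ into $A+\Delta\one_b$. Counting turns them back. The two pairs therefore have equal divergences, and Lemma \ref{lem:item} gives the bound. In the last assertion, the remaining messages only add a fixed vector to the histogram.
\end{proof}

Theorem \ref{thm:three} is the one to use for integer $m$. In that case no slot is empty, so the three counts sum to $N+\Delta$ and reveal $\Delta$. The two laws agree on $\Delta=0$, and so
\begin{equation}\label{eq:integer}
D_t(\tilde P\|\tilde Q)=\lambda\,D_t\big((\tilde U+1,\tilde V)\,\|\,(\tilde U,\tilde V+1)\big).
\end{equation}
Here the only effect of sampling an item is to multiply $\delta'$ by $\lambda$.

\subsection{Privacy Lower Bound}
We now show that Claim A fails outside the two cases named in Theorem \ref{thm:main}. Let $d\ge3$, and let $F$ be the law of $(\tilde U,\tilde V)$. Comparing multinomial coefficients shows that $(U,V)$ takes the values $(u-1,v)$, $(u,v-1)$ and $(u,v)$ with probabilities equal to $F(u,v)$ times $\frac{u}{Nr}$, $\frac{v}{Nr}$ and $\frac{N-u-v}{N(1-2r)}$. Hence
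\begin{equation}\label{eq:lr}
P(u,v)-tQ(u,v)=\frac{F(u,v)}{N}\left[\frac{\lambda(u-tv)}{r}-\frac{(t-1)(1-\lambda)(N-u-v)}{1-2r}\right].
\end{equation}

\begin{proposition}[Failure of Claim A]\label{pro:lower}
Fix $0<\lambda<1$, $m>0$, $d\ge3$ and $1\le s<d$, and let the other users have rate $1$. For all large $n$, there are $\epsilon',\delta',X,X'$ that violate Claim A. If $d\ge s+3$, this holds whatever the rates of the other users are.
\end{proposition}
\begin{proof}
Take $e^{\epsilon'}=t=\frac{N}{r(1-\lambda)}$, so that $t\ge N$ and $(t-1)(1-\lambda)\ge\lambda N/r$. The bracket in \eqref{eq:lr} is then nonpositive if $v\ge1$ or $u+v<N$. Only $(u,v)=(N,0)$ remains, and the hypothesis holds with $\delta'=\lambda r^{N-1}$. Claim A thus promises a divergence of at most $st^s\delta'=O(N^sr^N)$.

Choose an $s$-set $x$ with $a\in x$ and $b\notin x$. The victim holds $x$ in $X$ and $(x\setminus\{a\})\cup\{b\}$ in $X'$. All other users hold $x$. Consider the event that $N+ns$ messages arrive and none is $b$. It is impossible under $X'$, because this total forces the victim to send all her items. Under $X$ it has probability $\lambda^s((d-1)r)^N$. As $d-1\ge2$, this exceeds the promised bound for large $n$.

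If $d\ge s+3$, choose $c\notin x\cup\{b\}$ and let the other users hold $y=(x\setminus\{a\})\cup\{c\}$ instead. Consider the event that $N+1$ messages lie outside $y\cup\{b\}$. It is impossible under $X'$. Under $X$ it occurs exactly when the victim sends $a$ and every slot sends an item outside $y\cup\{b\}$. For any rates and every $\epsilon\ge0$, this gives
\begin{equation}\label{eq:floor}
D_{e^\epsilon}(G(X)\|G(X'))\ge\lambda\big((d-s-1)r\big)^N .
\end{equation}
Since $d-s-1\ge2$, we conclude as before.
\end{proof}

The events in this proof have probability zero under $X'$. The same proof therefore shows that $\kappa$ cannot be deleted from Theorem \ref{thm:main} for any fixed $\eta$. We do not claim that the trade-off between $\eta$ and $\kappa$ is optimal.

\section{Numerical Examples}\label{sec:num}

\subsection{A Counterexample with Two Users}
Let $n=2$, $m=1$, $d=4$, $s=1$ and $\lambda=1/3$. The second user holds $a$ and has rate $1$. The laws of $P$ and $Q$ are
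\[
\begin{array}{c|cccccc}
(u,v)&(0,0)&(1,0)&(0,1)&(2,0)&(1,1)&(0,2)\\\hline
12P&4&4&2&1&1&0\\
12Q&4&2&4&0&1&1
\end{array}
\]
So $D_2(P\|Q)=1/12$, and Claim A promises $D_2(G(X)\|G(X'))\le1/6$. The event ``four messages, none equal to $b$'' has probability $\frac13(\frac34)^2=\frac3{16}>\frac16$ if the victim holds $a$, and probability $0$ if she holds $b$.

The intermediate reduction \cite[Theorem 2]{seg} fails on a similar instance. Take one blanket message uniform on $\{a,b,c,c'\}$, and let the victim send her item ($a$ or $b$) or $c$, each with probability $1/2$. The parameters are $(p,\beta,q)=(+\infty,1/2,2)$. The asserted dominating pair is $(P,Q)$ with $N=2$, $r=1/4$, $\lambda=1/2$, for which $D_3=1/8$. But the outputs $\{a,a\}$ and $\{a,c'\}$ have total probability $1/4$ on input $a$ and $0$ on input $b$.

\subsection{Effect of an Integer Number of Blanket Messages}
Let $n=500$, $m=1$, $d=128$ and $s=1$. Use a single privacy level $\epsilon=\ln2$, and set $\delta=0.01/n=2\cdot10^{-5}$ as in the experiments of \cite{seg}. For fixed $m$, the rule in \cite[Section 5.2]{seg} selects the largest $\lambda$ with $D_2(P\|Q)\le\delta/2$.

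At $\lambda=1/8$, identity \eqref{eq:lr} gives $D_2(P\|Q)=\frac1{500}\E(\xi_1+\dots+\xi_{500})_+$. The $\xi_j$ are independent and equal $16$, $-32$, $-8/9$ with probabilities $\frac1{128},\frac1{128},\frac{126}{128}$. Since $x_+\le8e^{x/8}$,
\[
D_2(P\|Q)\le\frac8{500}\left(\frac{e^2+e^{-4}+126e^{-1/9}}{128}\right)^{500}\le\frac8{500}\,(0.94)^{500}<10^{-15}.
\]
The rule therefore selects some $\lambda\ge1/8$. By \eqref{eq:floor}, the worst-case divergence is then at least $\frac18(\frac{63}{64})^{500}>4.7\cdot10^{-5}$. The calibrated protocol misses its target $\delta$ at every finite $\epsilon$.

\subsection{Effect of Many Empty Slots}
Consider the setting $n=50{,}000$, $m=0.3$, $s=4$, $\delta=0.01/n$ from \cite{seg}, with a privacy level $E\le2$. Here $N(1-\gamma)=35{,}000$ and $\delta'=\delta/(se^E)>6\cdot10^{-9}$. For $\eta=0.05$ we have $\kappa<e^{-29}<\delta'$. By Theorem \ref{thm:main}, running the original calibration with $\epsilon'=0.95E/s$ in place of $E/s$ guarantees $(E,\delta)$-DP.

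\section{Conclusion}\label{sec:con}
The main theorem of \cite{seg} holds for all $n$, all $\epsilon'$ and all rates of the other users if and only if $\lambda=1$ or $d=2$. In general, its two counts describe a protocol with one extra blanket slot. Removing that slot takes one Chernoff bound and gives a valid guarantee under the same hypothesis.

\medskip\noindent\textbf{Discussion on Practicality.}
Both Theorem \ref{thm:main} and formula \eqref{eq:integer} need only a two-count divergence, so existing numerical routines still apply. When $m$ is an integer or slightly below one, the protocol can also be adjusted. Our proofs hold for any $N$ and $\gamma$, so each user may run $\lceil2m\rceil$ slots with $\gamma=m/\lceil2m\rceil$. The expected number of blanket messages is unchanged, and Theorem \ref{thm:main}, with $P,Q$ computed for the new $N$ and $\gamma$, applies with $N(1-\gamma)\ge nm$.

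\end{document}
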